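\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wp}{W^{2,1}_{p}}
\newcommand{\Wl}{W^{2,1}_{p,loc}}

\title{Local convergence of penalization for time-inconsistent stopping problems: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

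\begin{abstract}
This paper revisits a theorem of Luo and Yu, according to which the solutions of a penalized time-inconsistent stopping problem converge in $\Wl$ to a solution of the extended HJB variational inequality. The theorem cannot be proved at its stated strength, because it is false. We give two explicit counterexamples for Brownian motion: in one an auxiliary function develops a kink, and in the other the limit does not solve the variational inequality. We give a short proof of a corrected theorem, based on a cutoff function and a representation by randomized stopping. Under nondegeneracy and uniform growth, the value functions converge weakly in $\Wl$, and the limit solves the variational inequality outside a part of the contact set that the penalized stopping regions asymptotically miss. When the stopping regions converge in a suitable sense, all the original conclusions hold, except Sobolev convergence of one auxiliary function across the free boundary.

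\vskip 10pt\noindent
{\bf Mathematics Subject Classification:} 60G40, 93E20, 35R35
\vskip 10pt\noindent
{\bf Keywords:} time-inconsistent stopping, penalization, randomized stopping, extended HJB variational inequality, counterexample
\end{abstract}

\section{Introduction}

Stopping problems lead to variational inequalities, and a standard way to solve these is to replace the obstacle constraint by a penalty $K(\cdot)^{+}$ and let $K\to\infty$. The method has an analytic side and a probabilistic side. The maximum principle bounds the penalty term and so yields Sobolev estimates; see \cite{Fr82}. The penalized equation also describes an agent who can stop only at a rate of at most $K$; see \cite{Kr80} and \cite{DW02}.

Under time-inconsistency, optimality is replaced by equilibrium, and the value function $V$ is coupled to auxiliary functions $f$ and $g$ in an extended HJB system (\cite{CL18}, \cite{BKM21}). Pure equilibria may fail to exist (\cite{TWZ21}). Equilibria with randomized stopping are studied in \cite{CL20} and \cite{BCL24}; in the latter, the value equals the payoff on an interval where the agent does not stop at once. \cite{DZ25} pass formally to the limit in a regularized mean-variance problem. \cite{WZ26} construct pure equilibria under decreasing impatience by an iteration with growing stopping rates.

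The work closest to ours is \cite{LY26}, which introduces a penalized system for general rewards. Its main result, Theorem 3.4, asserts that if the penalized values $V^K$ converge pointwise and certain derivatives grow polynomially, then a subsequence of $(V^K,f^K,g^K)$ converges in $\Wl$ to a solution of the extended HJB system. Under an integrability condition, the whole sequence is asserted to converge. We know of no other proof of this statement and of no earlier correction.

Our results are as follows.

First, {\bf the statement is false}, for two separate reasons. The limit of $f^K$ can have a kink at the free boundary, so that it is not in $\Wl$. Also, the limiting contact set can be much larger than the penalized stopping regions, and then $V$ need not belong to any solution of the system.

Second, we prove a corrected statement, Theorem \ref{main}, which is necessarily weaker than the printed one. It differs in three respects, and an example shows that a change is needed in each. It assumes the nondegeneracy and growth that the original argument uses. It does not claim Sobolev convergence of $f^K$ across the free boundary. And it allows an exceptional part of the contact set, unless a further condition excludes one. The proof is short. A cutoff function replaces the weighted maximum principle on unbounded sets, the penalty terms of $f^K$ and $g^K$ are never estimated, and no auxiliary optimal stopping problem is solved. The tools are the two classical ones recalled above, and no result of \cite{LY26} is used.

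Third, we give conditions under which the exceptional set is negligible or empty, and we remove the assumed bounds on $g^K_t$ and $g^K_{xx}$.

Section \ref{Sect_model} sets up the problem and quotes the printed statement. Section \ref{Sect_conv} proves the corrected theorem, Section \ref{Sect_ext} contains the extensions, and Section \ref{Sect_ex} gives the counterexamples.

\section{Problem Formulation and the Penalized Problem}
\label{Sect_model}

\subsection{The time-inconsistent stopping problem}

Points of $Q:=\R\times[0,\infty)$ are written $\xi=(x,t)$ and $\eta=(z,s)$, and topological notions are relative to $Q$. Under $\PP_\xi$, let $X$ be the diffusion with drift $\mu$ and volatility $\sigma$ started from $X_t=x$. Put
\[
Y_r:=(X_r,r),\qquad \A:=\partial_t+\mu\partial_x+\tfrac12\sigma^2\partial_{xx}.
\]
The agent at $\xi$ evaluates a stopping time $\tau$ by $\E_\xi F(Y_\tau,\xi)+G(\E_\xi X_\tau,\xi)$, where $F=F(x,t,z,s)$ and $G=G(y,z,s)$. Stopping at once pays $\psi(\xi):=F(\xi,\xi)+G(x,\xi)$.

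\begin{assumption}\label{A1}
The coefficients $\mu,\sigma$ are Lipschitz, with at most linear growth in $x$. Moreover $F\in C^{2,1,2,1}$ and $G\in C^{2,2,1}$. The functions $F$ (for $t\ge s$) and $G$, their first time derivatives and their space derivatives up to order two grow polynomially in space, uniformly in time.
\end{assumption}

For a function $f(\xi,\eta)$ write $f^\eta:=f(\cdot,\eta)$ and $\hat f(\xi):=f(\xi,\xi)$. With $(G\diamond g)(\xi):=G(g(\xi),\xi)$, set
\begin{equation}\label{S}
S[f,g](\xi):=-\A\hat f(\xi)+(\A f^\eta)(\xi)\big|_{\eta=\xi}+G_y(g(\xi),\xi)\A g(\xi)-\A(G\diamond g)(\xi).
\end{equation}
The extended HJB system requires, for every $\eta\in Q$,
\begin{equation}\label{vi}
\begin{aligned}
&\max\{\A V+S[f,g],\ \psi-V\}=0,\\
&\A f^\eta=\A g=0\quad\text{in } W:=\{V>\psi\},\\
&f^\eta=F^\eta,\quad g=x\quad\text{in } D:=Q\setminus W.
\end{aligned}
\end{equation}

Since $f^\eta$ may have a kink on $\partial W$, we specify the a.e.\ meaning of the first line. In $W$ the two middle terms of \eqref{S} vanish, and we require $\hat f\in\Wl(W)$. On $D$, where $f^\eta=F^\eta$ for every $\eta$, we have $S[f,g]=S[F,g]$. This is clear in the interior of $D$. It holds at every density point of $D$ if $f$ is differentiated in the approximate sense, which agrees a.e.\ with the weak sense whenever weak derivatives exist.

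\subsection{The penalized PDE problem and the printed theorem}

The penalized system of \cite{LY26} is
\begin{equation}\label{pen}
\begin{aligned}
&\A V^K+S^K+P^K=0,\\
&\A f^{K,\eta}+K1_{D^K}(F^\eta-f^{K,\eta})=0,\\
&\A g^K+K1_{D^K}(x-g^K)=0,
\end{aligned}
\end{equation}
where
\[
S^K:=S[f^K,g^K],\qquad P^K:=K(\psi-V^K)^+,\qquad D^K:=\{V^K\le\psi\}.
\]
Throughout, $3<p<\infty$ and $K\ge1$ runs through an arbitrary sequence tending to infinity.

\begin{assumption}\label{A2}
For each $K$, \eqref{pen} has a solution with $V^K,f^{K,\eta},g^K\in\Wl(Q)\cap C(Q)$.
\end{assumption}

It is understood that $S^K$ is defined and obeys the chain rule, as is implicit in estimate (3.3) of \cite{LY26}. That is, $\hat f^K\in\Wl(Q)$, the derivatives of $f^K$ in the next formula are continuous, and
\begin{equation}\label{chain}
\begin{aligned}
S^K(\xi)={}&-\big[f^K_s+\mu f^K_z+\tfrac12\sigma^2(2f^K_{xz}+f^K_{zz})\big](\xi,\xi)\\
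&-\big[G_s+\mu G_z+\tfrac12\sigma^2\big(G_{yy}(g^K_x)^2+2G_{yz}g^K_x+G_{zz}\big)\big](g^K(\xi),\xi),
\end{aligned}
\end{equation}
with $\mu,\sigma,g^K_x$ evaluated at $\xi$. Consider the following conditions.

\medskip\noindent
(a) $V^K$ converges pointwise to a function $V$.

\smallskip\noindent
(b) For some $C,M$ independent of $K$,
\begin{gather*}
|f^K_s|+|f^K_z|+|f^K_{xz}|+|f^K_{zz}|\le C(1+|x|^M+|z|^M),\\
|g^K|+|g^K_t|+|g^K_x|+|g^K_{xx}|\le C(1+|x|^M).
\end{gather*}
(c) For every $\xi$, the time $\tau:=\inf\{r\ge t:V(Y_r)\le\psi(Y_r)\}$ satisfies
\[
\E_\xi\int_t^\tau(1+|X_r|^M)dr<\infty,\qquad \E_\xi|X_\tau|^M<\infty,\qquad
\lim_{T\to\infty}\E_\xi\big[(1+|X_T|^M)1_{\{\tau>T\}}\big]=0.
\]

In this notation, Theorem 3.4 of \cite{LY26} reads as follows.

\begin{claim}\label{claim}
Under Assumptions \ref{A1} and \ref{A2} and conditions (a), (b), a subsequence of $(V^K,f^{K,\eta},g^K)$ converges in $\Wl(Q)$ to an a.e.\ solution of \eqref{vi}. If (c) also holds, the whole sequence converges.
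\end{claim}

The claim is deduced there from Theorems 3.1 and 3.2, which concern weak convergence, so we read it in the weak sense. Section \ref{Sect_ex} refutes this reading, and hence also the strong one. It does so even under the next assumption, which we impose in Sections \ref{Sect_conv} and \ref{Sect_ext}.

\begin{assumption}\label{A3}
(1) $\sigma$ does not vanish on $Q$.\\
(2) Uniformly in $K$, the functions $V^K$ are locally bounded and $|f^{K,\eta}|\le C_\eta(1+|x|^M)$.
\end{assumption}

Part (1) is needed for the interior $L^p$ estimate invoked in \cite{LY26}. Bounds as in (2) are assumed there for large $t$ in Theorems 3.1 and 3.2, and are then used for all $t$. Subsection \ref{small} shows that neither part can simply be dropped, and that bounds for large $t$ are not enough. By (2) and (b), the $f^K$ are locally bounded on $Q\times Q$ and locally Lipschitz in $\eta$, uniformly in $K$.

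\section{Convergence Analysis of Penalization}
\label{Sect_conv}

Assumptions \ref{A1}--\ref{A3} are in force. A \emph{box} is a bounded set $B=(x_0,x_1)\times[t_0,t_1)\subset Q$. Its parabolic boundary is $\partial_*B:=\overline B\setminus B$, and $B'\Subset B$ means $\overline{B'}\subset B$. Let $\rho_B$ be the exit time of $Y$ from $B$. For $\xi\in B$ we have $t<\rho_B\le t_1$ and $Y_{\rho_B}\in\partial_*B$. Since $\A$ is uniformly parabolic with Lipschitz coefficients on each box, the following standard facts apply.

\medskip\noindent
{\bf (F1)} (\cite{LSU68}, Chapters II and IV.) For $B'\Subset B$ and $u\in\Wp(B)$,
\[
\|u\|_{\Wp(B')}\le C\big(\|\A u\|_{L^p(B)}+\|u\|_{L^p(B)}\big).
\]
If $u=0$ on $\partial_*B$, then $\|u\|_{\Wp(B)}\le C\|\A u\|_{L^p(B)}$. For bounded Borel $c$, the equation $cu-\A u=1$ has a solution in $\Wp(B)$ vanishing on $\partial_*B$. On a bounded subset of $\Wp(B)$, the functions $u$ and $u_x$ are uniformly bounded and equicontinuous.

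\smallskip\noindent
{\bf (F2)} (It\^o's formula; \cite{Kr80}, Section 2.10.) Let $u\in\Wp(B)$, let $c\ge0$ be bounded and Borel, and let $\rho\le\rho_B$ be a stopping time. For $\xi\in B$,
\[
u(\xi)=\E_\xi\Big[R_\rho u(Y_\rho)+\int_t^\rho R_r\,(cu-\A u)(Y_r)\,dr\Big],\qquad R_r:=e^{-\int_t^rc(Y_{r'})dr'}.
\]

\noindent
{\bf (F3)} (\cite{GT83}, Lemma 7.7, applied on lines.) If $u,u_x\in L^p(B)$, then $u_x=0$ a.e.\ on $\{u=0\}$. The same holds with $t$ in place of $x$.

\subsection{Estimates for two subproblems}

The equation for $V^K$ needs only one estimate. It is a local form of the familiar comparison with stopping at the constant rate $K$, which also appears in the proof of Lemma 3.4 of \cite{WZ26}.

\begin{lemma}\label{barrier}
Let $B'\Subset B$ and $C_0>0$. If $u\in\Wp(B)$ satisfies $u\le C_0$ and $Ku-\A u\le C_0$ in $B$, then $u\le C/K$ in $B'$, with $C$ independent of $K$ and $u$.
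\end{lemma}

\begin{proof}
Take a smooth $\chi\ge0$ with $\chi=0$ on $B'$ and $\chi=C_0$ on $\partial_*B$. Then $w:=u-\chi$ is nonpositive on $\partial_*B$, and $Kw-\A w\le C:=C_0+\sup_B|\A\chi|$. By (F2) with $c=K$ and $\rho=\rho_B$, we get $w\le C/K$.
\end{proof}

The equations for $f^K$ and $g^K$ describe stopping at rate $K$ in $D^K$. Let $\mathcal E$ be a unit exponential variable independent of $X$, and put
\[
\Lambda^K_r:=\int_t^r1_{D^K}(Y_{r'})dr',\qquad \zeta^K:=\inf\{r\ge t:K\Lambda^K_r>\mathcal E\}.
\]
Then $\PP_\xi(\zeta^K>r\mid X)=e^{-K\Lambda^K_r}$. So for $\xi\in B$ and a stopping time $\rho\le\rho_B$ of $X$, (F2) with $c=K1_{D^K}$ reads
\begin{equation}\label{rep}
f^K(\xi,\eta)=\E_\xi\big[F(Y_{\zeta^K},\eta)1_{\{\zeta^K\le\rho\}}+f^K(Y_\rho,\eta)1_{\{\zeta^K>\rho\}}\big].
\end{equation}
The same formula holds for $g^K$, with $x$ in place of $F$.

Call $\xi$ \emph{prompt} if $\zeta^K\to t$ in $\PP_\xi$-probability. This means $\E_\xi[(\zeta^K-t)\wedge1]\to0$, so the prompt points form a Borel set.

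\begin{lemma}\label{prompt}
Assume (b). If $\xi$ is prompt, then $g^K(\xi)\to x$, and
\[
\partial f^K(\xi,\eta)\to\partial F(\xi,\eta)\qquad\text{for all }\eta\in Q\text{ and }\partial\in\{\mathrm{id},\partial_s,\partial_z,\partial_{zz}\}.
\]
\end{lemma}

\begin{proof}
Take a box $B\ni\xi$ and $\rho=\rho_B$. None of $Y,\zeta^K,\rho$ depends on $\eta$, so by (b) we may apply $\partial$ under the expectation in \eqref{rep}. The resulting integrands are bounded uniformly in $K$. They tend in probability to $\partial F(\xi,\eta)$, because $\zeta^K\to t<\rho$ and $\partial F$ is continuous. The argument for $g^K$ is the same.
\end{proof}

The last lemma shows that points are prompt wherever the sets $D^K$ keep a positive density.

\begin{lemma}\label{density}
If $1_{D^K}\to\theta$ weakly$^*$ in $L^\infty(Q)$, then almost every point of $\{\theta>0\}$ is prompt.
\end{lemma}

\begin{proof}
Fix a box $B$ and $\lambda\ge1$. Let $v^K_\lambda\in\Wp(B)$ solve $\lambda1_{D^K}v-\A v=1$ with $v=0$ on $\partial_*B$. By (F2), for $K\ge\lambda$,
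\[
e^K(\xi):=\E_\xi[\zeta^K\wedge\rho_B-t]\le\E_\xi\int_t^{\rho_B}e^{-\lambda\Lambda^K_r}dr=v^K_\lambda(\xi)\le t_1.
\]
Hence $\|v^K_\lambda\|_{\Wp(B)}\le C\lambda$ by (F1). As $K\to\infty$, every weak limit point is a uniform limit, so it solves $\lambda\theta v-\A v=1$ with $v=0$ on $\partial_*B$. By (F2) this problem has only one solution $v_\lambda$. Thus $v^K_\lambda\to v_\lambda$ uniformly, and
\[
0\le\int_B\theta\,\limsup_Ke^K\le\int_B\theta v_\lambda=\frac{|B|}{\lambda}+\int_B\A(v_\lambda/\lambda).
\]
As $\lambda\to\infty$, the functions $v_\lambda/\lambda$ stay bounded in $\Wp(B)$ and tend to $0$ uniformly, hence weakly. So the right side tends to $0$, and $e^K\to0$ a.e.\ on $B\cap\{\theta>0\}$. Such points are prompt because $\rho_B>t$.
\end{proof}

\subsection{Convergence of the composite problem}

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} and conditions (a), (b) hold. Put $W=\{V>\psi\}$ and $D=Q\setminus W$.
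\begin{itemize}
\item[(i)] The penalties $P^K$ are locally bounded uniformly in $K$, $V\ge\psi$, and $V^K\to V$ weakly in $\Wl(Q)$.
\item[(ii)] There are functions $f,g$, a Borel set $N\subset D$ and a subsequence along which
\begin{align*}
&g^K\to g\ \text{ weakly in }\Wl(Q),\\
&f^{K,\eta}\to f^\eta\ \text{ strongly in }\Wl(W)\text{ and pointwise on }Q\setminus N,\text{ for every }\eta,\\
&|N\cap D^K\cap B|\to0\ \text{ for every box }B.
\end{align*}
The triple $(V,f,g)$ solves \eqref{vi} a.e.\ on $Q\setminus N$.
\item[(iii)] Suppose in addition that
\begin{center}
(d) every point of $D$ is prompt.
\end{center}
Then one can take $N=\emptyset$. If (c) holds as well, the whole sequence converges as in (ii), and
\[
f(\xi,\eta)=\E_\xi F(Y_\tau,\eta),\qquad g(\xi)=\E_\xi X_\tau.
\]
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step 1: convergence of $V^K$.}
By (b) and \eqref{chain}, $S^K$ is locally bounded uniformly in $K$. The function $u=\psi-V^K$ satisfies
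\[
Ku-\A u=Ku-Ku^+-\A\psi-S^K\le-\A\psi-S^K.
\]
Lemma \ref{barrier} therefore bounds $P^K=Ku^+$ locally, and in particular $V\ge\psi$. Now $\A V^K=-S^K-P^K$ is locally bounded, so $V^K$ is bounded in $\Wl(Q)$ by (F1). By (a), its only weak limit point is $V$. This proves (i). The convergence is locally uniform, so
\begin{equation}\label{miss}
\text{each compact subset of $W$ is disjoint from $D^K$ for all large $K$.}
\end{equation}

{\bf Step 2: the limit equations in $W$.}
Using (b), pass to a subsequence along which $g^K\to g$ weakly in $\Wl(Q)$ and $1_{D^K}\to\theta$ weakly$^*$. Then $g^K$ and $g^K_x$ converge locally uniformly. On a box whose closure lies in $W$, and for large $K$, \eqref{miss} reduces \eqref{pen} to
\[
\A f^{K,\eta}=\A g^K=\A H^K=0,\qquad H^K:=V^K-\hat f^K-G\diamond g^K.
\]
By (F1), the $f^K$ are locally equicontinuous in $\xi\in W$. They are also locally equi-Lipschitz in $\eta$. So a further subsequence converges locally uniformly on $W\times Q$ to some $f$, and then $H^K\to H:=V-\hat f-G\diamond g$ locally uniformly on $W$.

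Applying (F1) to differences shows that $f^{K,\eta}$, $g^K$ and $H^K$ converge strongly in $\Wl(W)$. Hence $\hat f\in\Wl(W)$ and $\A f^\eta=\A g=\A H=0$ in $W$. This is \eqref{vi} in $W$.

{\bf Step 3: the limit equations in $D$.}
Set $f:=F$ on $D\times Q$. Let $N$ be the set of points of $D$ that are not prompt for the chosen subsequence. By Lemma \ref{density},
\[
|N\cap D^K\cap B|\to\int_{N\cap B}\theta=0.
\]
By Lemma \ref{prompt}, $f^{K,\eta}\to F^\eta$ and $g=x$ on $D\setminus N$. Since $V=\psi$ on $D$, it remains to prove $\A V+S[F,g]\le0$ a.e.\ on $U:=B\cap(D\setminus N)$, for each box $B$. As $\A V^K+S^K\le0$, it suffices to show that $S^K\to S[F,g]$ weakly in $L^p(U)$.

In \eqref{chain}, the terms with $G$ converge uniformly. The terms with $f^K_s,f^K_z,f^K_{zz}$ converge boundedly on $U$, by Lemma \ref{prompt} with $\eta=\xi$. For the mixed derivative, put $q^K(\xi):=(f^K_z-F_z)(\xi,\xi)$, so that
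\[
q^K_x(\xi)=(f^K_{xz}-F_{xz})(\xi,\xi)+(f^K_{zz}-F_{zz})(\xi,\xi).
\]
The pair $(q^K,q^K_x)$ is bounded on $B$, and each of its weak limit points has the form $(q,q_x)$. Lemma \ref{prompt} gives $q=0$ a.e.\ on $U$, so $q_x=0$ a.e.\ on $U$ by (F3). Thus $q^K_x\to0$ weakly in $L^p(U)$, and so does $(f^K_{xz}-F_{xz})(\xi,\xi)$. This proves (ii).

{\bf Step 4: convergence of the whole sequence.}
Under (d) we have $N=\emptyset$, and $f^{K,\eta}\to F^\eta$ on $D$ along the whole sequence. In particular $|F^\eta|\le C_\eta(1+|x|^M)$ on $D$.

Assume (c), take $B=(-n,n)\times[0,T)\ni\xi$, and use \eqref{rep} with $\rho=\tau\wedge\rho_B$. For $r<\tau$ the path $Y([t,r])$ is a compact subset of $W$, so \eqref{miss} gives $\liminf_K\zeta^K\ge\tau$.

On $\{\tau\le\rho_B\}$, the integrand of \eqref{rep} equals either $F(Y_{\zeta^K\wedge\tau},\eta)$ or $f^K(Y_\tau,\eta)$. Both tend to $F(Y_\tau,\eta)$, since $\zeta^K\wedge\tau\to\tau$ and $Y_\tau\in D$. On $\{\tau>\rho_B\}$, it equals $f^K(Y_{\rho_B},\eta)$ for large $K$. The integrands are uniformly bounded, so
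\[
\limsup_K\Big|f^K(\xi,\eta)-\E_\xi\big[F(Y_\tau,\eta)1_{\{\tau\le\rho_B\}}\big]\Big|
\le C_\eta\,\E_\xi\big[(1+|X_{\rho_B}|^M)1_{\{\tau>\rho_B\}}\big].
\]
Letting $n\to\infty$ replaces $\rho_B$ by $T$, because $\E_\xi\sup_{t\le r\le T}|X_r|^M<\infty$. Letting $T\to\infty$ and using (c), which includes $\tau<\infty$ a.s., gives $f^K(\xi,\eta)\to\E_\xi F(Y_\tau,\eta)$. Likewise $g^K(\xi)\to\E_\xi X_\tau$. Every subsequence has a further subsequence that converges as in (ii), and the limit is always this one. This proves (iii).
\end{proof}

\begin{remark}
All estimates were made on boxes. Hence $\R$ may be replaced by an open interval that $X$ does not leave, with $\sigma\ne0$ required only there. In Step 4 one exhausts that interval instead of $\R$. This allows geometric Brownian motion on $(0,\infty)$.
\end{remark}

\section{Discussions and Extensions}
\label{Sect_ext}

We first give two conditions under which the exceptional set is negligible. The second is a form of strict complementarity.

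\begin{corollary}\label{null}
In Theorem \ref{main}(ii) we have $|N|=0$, so that $(V,f,g)$ solves \eqref{vi} a.e.\ in $Q$, if either of the following holds:\\
(1) $|(D\setminus D^K)\cap B|\to0$ for every box $B$.\\
(2) $\limsup_K(\A\psi+S^K)<0$ a.e.\ on $D$.
\end{corollary}

\begin{proof}
Under (1), $|N\cap B|\le|N\cap D^K\cap B|+|(D\setminus D^K)\cap B|\to0$.

For (2), note that $0\le P^K\le C1_{D^K}$ on $B$, so $\int_{N\cap B}P^K\to0$ along the subsequence. By (F3), applied to $V-\psi$ and then to $(V-\psi)_x$, we have $\A V=\A\psi$ a.e.\ on $D$. The first line of \eqref{pen} now gives $\int_{N\cap B}(\A\psi+S^K)\to0$. By Fatou's lemma, $\int_{N\cap B}\limsup_K(\A\psi+S^K)\ge0$, which forces $|N\cap B|=0$.
\end{proof}

Next we give a geometric condition for (d). Let $D^\circ$ be the interior of $D$.

\begin{corollary}\label{geom}
Let Assumptions \ref{A1}--\ref{A3} and conditions (a), (b) hold. Suppose that each compact subset of $D^\circ$ lies in $D^K$ for large $K$, and that $\inf\{r>t:Y_r\in D^\circ\}=t$ holds $\PP_\xi$-a.s.\ for every $\xi\in D$. Then (d) holds. Both conclusions of Claim \ref{claim} are then true with one change: $f^{K,\eta}$ converges pointwise on $Q$ and weakly in $\Wl(Q\setminus\partial W)$.
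\end{corollary}

\begin{proof}
Let $\xi\in D$ and $h>0$. Almost surely, $Y$ stays in $D^\circ$ during some compact subinterval of $[t,t+h]$ of positive length. That piece of the path lies in $D^K$ for large $K$, so $K\Lambda^K_{t+h}\to\infty$. This gives (d).

On a box whose closure lies in $D^\circ$, the function $u=f^{K,\eta}-F^\eta$ satisfies $Ku-\A u=\A F^\eta$ for large $K$. Lemma \ref{barrier}, applied to $\pm u$, bounds $\A f^{K,\eta}=Ku$ locally. By (F1), $f^{K,\eta}\to F^\eta$ weakly in $\Wl(D^\circ)$. The rest is Theorem \ref{main}.
\end{proof}

For example, the corollary applies if $D^K=\{x\ge x_K\}$ and $D=\{x\ge x^*\}$ with $x_K\to x^*$, since a nondegenerate diffusion crosses its starting level immediately.

The bound on $g^K_{xx}$ in (b) is restrictive. It fails near the threshold $x^*$ in the mean-variance example of \cite{LY26}, where the limit $g$ has one-sided derivatives $1-2\mu/\sigma^2$ and $1$. It can be removed by a truncation estimate in the spirit of \cite{BM92}.

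\begin{proposition}
If the bounds on $g^K_t$ and $g^K_{xx}$ are dropped from (b), Theorem \ref{main} remains true, except that $g^K$ converges in the same sense as $f^{K,\eta}$, and $S[f,g]$ is read as $S[F,x]$ on $D$.
\end{proposition}

\begin{proof}
Steps 1 and 4 and the three lemmas are unchanged. In Step 2, treat $g^K$ like $f^{K,\eta}$, and set $g:=x$ on $D$. In Step 3, $u:=g^K-x$ still tends to $0$ on $U$. To pass to the limit in the terms with $G$, we only need $u_x\to0$ in $L^2(U)$.

For $0<\varepsilon\le1$ let $w:=(u^2+\varepsilon^2)^{1/2}$. Since $\A u=K1_{D^K}u-\mu$,
\[
\A w=\frac uw\A u+\frac{\sigma^2\varepsilon^2u_x^2}{2w^3}\ge-|\mu|+\frac{\sigma^2u_x^2}{6\varepsilon}1_{\{|u|\le\varepsilon\}}.
\]
The functions $w,w_x$ are bounded on $\overline B$ uniformly in $K$ and $\varepsilon$, and $\sigma^2$ is Lipschitz there. Integration by parts gives $\int_B\A w\le C$. As $u_x$ is bounded, it follows that
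\[
\int_Uu_x^2\le C\varepsilon+C\,|U\cap\{|u|>\varepsilon\}|.
\]
Let $K\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Examples}
\label{Sect_ex}

We now disprove Claim \ref{claim}. Take $\mu=0$, $\sigma=\sqrt2$ and $G=0$. Then $\A=\partial_t+\partial_{xx}$, and $g^K=x$ solves the last line of \eqref{pen}. With $k:=\sqrt K$, put
\[
c_1:=\frac2k+\frac2{k^2},\qquad c_2:=\frac4k+\frac{12}{k^2}+\frac{24}{k^3}+\frac{24}{k^4}.
\]
For $j=1,2$, let $h^K_j(x):=1+c_j$ when $|x|\le1$. When $|x|\ge1$, let
\begin{align*}
h^K_1(x)&:=x^2+\frac2{k^2}+\frac2ke^{-k(|x|-1)},\\
h^K_2(x)&:=x^4+\frac{12x^2}{k^2}+\frac{24}{k^4}+\Big(\frac4k+\frac{24}{k^3}\Big)e^{-k(|x|-1)}.
\end{align*}
Values and first derivatives match at $\pm1$, so $h^K_j\in C^{1,1}_{loc}(\R)$. Direct differentiation gives
\begin{equation}\label{h}
(h^K_j)''+K1_{\{|x|\ge1\}}(x^{2j}-h^K_j)=0\quad\text{a.e.}
\end{equation}
Also $|h^K_j|+|(h^K_j)'|\le C(1+x^4)$ uniformly in $K$, and $h^K_j\to\max\{1,x^{2j}\}$.

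Let $a_1,a_2\in C^2(\R)$ grow polynomially together with their first two derivatives, and set
\begin{equation}\label{family}
F:=a_1(z)x^2+a_2(z)x^4,\qquad f^K:=a_1(z)h^K_1(x)+a_2(z)h^K_2(x),\qquad V^K:=\hat f^K.
\end{equation}
Suppose that
\begin{equation}\label{sign}
\{V^K\le\psi\}=\{|x|\ge1\}\quad\text{for every }K.
\end{equation}
Then \eqref{h} gives the second line of \eqref{pen}. The first line follows from \eqref{S}:
\[
\A V^K+S^K=(\A f^{K,\eta})\big|_{\eta=\xi}=K1_{D^K}(V^K-\psi)=-P^K.
\]
So whenever \eqref{sign} holds, Assumptions \ref{A1}--\ref{A3} and conditions (a), (b) are all satisfied.

\subsection{A kink at the free boundary}

\begin{proposition}\label{kink}
Take $a_1=1-z^2$ and $a_2=0$ in \eqref{family}. Then Assumptions \ref{A1}--\ref{A3} and conditions (a)--(d) hold. However, if $z\ne\pm1$, no subsequence of $f^{K,\eta}$ converges weakly in $\Wl(Q)$.
\end{proposition}

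\begin{proof}
We have $V^K-\psi=(1-x^2)(h^K_1-x^2)$, and $h^K_1>x^2$ everywhere. This gives \eqref{sign}. In the limit $V-\psi=((1-x^2)^+)^2$, so $W=\{|x|<1\}$ and $D=D^K$. The exit time of Brownian motion from a bounded interval has finite mean, which gives (c). Corollary \ref{geom} gives (d). Finally,
\[
f^{K,\eta}\to(1-z^2)\max\{1,x^2\}\quad\text{locally uniformly}.
\]
The $x$-derivative of the limit jumps at $x=\pm1$, so the limit is not in $\Wl(Q)$.
\end{proof}

\begin{remark}
Step 2 in the proof of Theorem 3.2 of \cite{LY26} takes $F^\eta-f^{K,\eta}$ to vanish on $\partial D^K$. This is true of $\psi-V^K$, but not of $F^\eta-f^{K,\eta}$. Here the boundary value is $-(1-z^2)c_1$, so the penalty term of $f^K$ has order $\sqrt K$.
\end{remark}

\subsection{A limit that does not solve the variational inequality}

\begin{proposition}\label{nosol}
Take $a_2=((1-z^2)^+)^3$ and $a_1=-(1+z^2)a_2$ in \eqref{family}. Then Assumptions \ref{A1}--\ref{A3} and conditions (a)--(c) hold. However, for $V=\lim_KV^K$ there are no $f,g$ such that $(V,f,g)$ solves \eqref{vi} a.e.
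\end{proposition}

\begin{proof}
For $|x|\ge1$ we have $V^K=\psi=0$. For $|x|<1$,
\[
V^K-\psi=a_2(x)\big[c_2-(1+x^2)c_1\big]>0,
\]
because $c_2>2c_1$. This gives \eqref{sign}. Since $c_1,c_2\to0$, we get $V=\psi$ everywhere. Hence $D=Q$ and $\tau=t$, so (c) holds.

A solution of \eqref{vi} with this $V$ must have $f=F$. But then
\[
\A V+S[f,g]=F_{xx}(\xi,\xi)=a_2(x)(10x^2-2),
\]
which is positive for $1/5<x^2<1$. This contradicts the first line of \eqref{vi}.
\end{proof}

\begin{remark}
Here the exceptional set of Theorem \ref{main} is $N=\{|x|<1\}$. Every penalized agent waits on $N$, but the gain from waiting tends to zero. Step 3 in the proof of Theorem 3.2 of \cite{LY26} overlooks this case: it applies on $D$ an estimate that concerns only $D^K$.
\end{remark}

\subsection{Nondegeneracy, growth and norm convergence}
\label{small}

Finally take $\mu=0$, $F=G=0$, $g^K=x$ and $V^K>0$. Then $D^K=\emptyset$, and \eqref{pen} reduces to $\A f^{K,\eta}=\A(V^K-\hat f^K)=0$. Each of the following choices satisfies Assumptions \ref{A1} and \ref{A2} and conditions (a), (b).

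\begin{itemize}
\item Let $\sigma=0$ and $V^K=f^{K,\eta}=(x^2+1/K)^{1/2}$. Then $V=|x|\notin\Wl(Q)$. So Assumption \ref{A3}(1) cannot be dropped.

\item Let $\sigma=\sqrt2$, $V^K=1$ and $f^{K,\eta}=Kh$, where $h$ is a nonzero smooth solution of $\A h=0$. No subsequence of $f^{K,\eta}$ converges, so Assumption \ref{A3}(2) cannot be dropped. Reversing time in the example of \cite{Ty35}, we may take $h=0$ for $t\ge1$. So a bound for large $t$ alone is not enough.

\item Let $\sigma=\sqrt2$, $f^K=(2+\sin Ks)/K$ and $V^K=\hat f^K$. Assumption \ref{A3} and (c) hold and $V=0$, but $V^K_t=\cos Kt$. So weak convergence in Theorem \ref{main}(i) cannot be replaced by norm convergence.
\end{itemize}

\end{document}
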